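# A Short Proof of the Cube-Root Limit for the Excess-Mass Ellipsoid

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose a continuous, elliptically symmetric density has a negative radial derivative at its α-level contour, and that the ellipsoid bounded by this contour is the only one of greatest excess mass. For twice differentiable densities, Nolan showed that the parameters of the sample excess-mass ellipsoid converge in distribution, at rate $n^{1/3}$, to the maximizer of a Gaussian process with quadratic drift. A short, self-contained proof is given here, with no need for the second derivative. Averaging each ellipsoid over dilations of size $1/n$ produces a continuous process with a simple exponential bound on its increments. This one bound yields both the rate and tightness, so no empirical process theory is required. Nolan's results for spheres follow by the same argument, and the printed drift is corrected.

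keywords: excess mass, contour estimation, cube-root asymptotics, dilation, Gaussian process, quadratic drift.

## 1 Introduction

Hartigan (1987) and Müller and Sawitzki (1991) estimate a density contour by maximizing the empirical excess mass

$$J_n(E)=P_n(E)-\alpha V(E)$$

over a class of sets. Here $P_n$ is the empirical distribution and $V$ is volume. Nolan (1990) took the sets to be ellipsoids and found the limit distribution of the maximizer when the density is elliptically symmetric. That result is Lemma 4.3 of Nolan's report, and Lemmas 4.1 and 4.2 are its versions for spheres. This paper gives a simpler proof of all three, with the corrections noted in Section 3. The report's separate theorem on other rates of convergence is not treated.

Cube-root limits go back to Chernoff (1964). Kim and Pollard (1990) proved a general theorem for them, and Nolan's proof consists of checking its conditions. A textbook version is in van der Vaart and Wellner (1996, Section 3.2). That route rests on a uniform law of large numbers, a maximal inequality under an entropy condition, a peeling argument for the rate, a functional limit theorem for classes that change with $n$, and an argmax theorem for discontinuous processes. Berthet and Einmahl (2020) treat much more general classes of convex sets. They work with the boundary empirical process of Einmahl and Khmaladze (2011), under bracketing or Vapnik–Červonenkis conditions.

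None of these results is used below. From probability we take only the strong law of large numbers, the Lindeberg central limit theorem, and the basic facts about weak convergence in Billingsley (1968): the portmanteau, continuous mapping and Prokhorov theorems, and the Arzelà–Ascoli tightness criterion.

The idea can be seen in one dimension. Move an endpoint of an interval by $\epsilon$, and put $v=n\epsilon$. The number of observations gained is binomial, with $2k$th central moment of order $v^k+v$. Kolmogorov's moment criterion would apply were it not for the term $v$, which comes from the jumps. Now replace the edge of the indicator function by a ramp of width $1/n$. One observation can then contribute at most $\min(1,v)\le\sqrt v$, and the unwanted term disappears. Moreover, the ramp lies between the indicators of two competing intervals whose lengths differ by $O(1/n)$. So the *original* estimator maximizes the smoothed criterion to within $O(1/n)$, for every sample. We never have to bound the difference between the smoothed and unsmoothed processes.

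This sandwich, together with the increment bound it makes available, is what shortens the proof. The other ingredients are borrowed. Working with a nearby continuous process is familiar from proofs of Donsker's theorem (Billingsley, 1968; Marckert, 2008). Deriving both a rate and a limit law from moment bounds on a local random field is the method of Ibragimov and Has'minskii (1981). Horowitz (1992) also smooths a cube-root criterion, but on a coarser scale and in order to change the estimator. Our boundary coordinates are a simple case of the geometry in Kim and Pollard (1990) and Einmahl and Khmaladze (2011). Uniqueness of Gaussian maximizers is known (Lifshits, 1982; Kim and Pollard, 1990, Lemma 2.6). We include a proof by a monotone perturbation like that of Pimentel (2014).

Section 2 defines the estimators and proves consistency. Section 3 states the limit theorems, and Section 4 proves them.

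## 2 The Set-up

The observations are independent, with distribution $P$ and continuous density $p$ on $\mathbb R^d$. Fix $\alpha>0$ and put $J(E)=P(E)-\alpha V(E)$. We write $Pf$ for $\int f\,dP$, a prime for transpose, and $g^{(1)}$ for the derivative of $g$.

An ellipsoid is a set

$$E(\mu,\Lambda)=\{x:|\Lambda^{-1}(x-\mu)|\le1\},$$

with $\Lambda$ symmetric and positive definite. It is a sphere if $\Lambda=rI$. Let $\mathcal A$ be either the class $\mathcal E$ of ellipsoids or the class $\mathcal S$ of spheres.

**Definition:** *An empirical excess-mass set in $\mathcal A$ is a measurably chosen $E_n=E(\mu_n,\Lambda_n)\in\mathcal A$ such that, almost surely,*

$$J_n(E_n)\ge\sup_{\mathcal A}J_n-o(n^{-2/3}).\qquad\square\tag{1}$$

Exact maximizers are included. Consistency follows from a compactness argument in the spirit of Ranga Rao (1962).

**Consistency:** *If $E_0=E(\mu_0,\Lambda_0)$ is the unique maximizer of $J$ over $\mathcal A$, then $(\mu_n,\Lambda_n)\to(\mu_0,\Lambda_0)$ almost surely.*

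**Proof:** If $p\le\alpha$ everywhere, a small sphere inside $E_0$ would do as well as $E_0$. Hence $p>\alpha$ on some sphere, and $J(E_0)>0$.

By the strong law, $P_n\to P$ weakly almost surely. Fix a sample sequence for which this and (1) hold. Write $E_n=\{q_n\le0\}$, where $q_n$ is the positive multiple of $|\Lambda_n^{-1}(x-\mu_n)|^2-1$ whose coefficient vector has length one. Every subsequence has a further one along which $q_n$ tends to a nonzero convex polynomial $q$ of degree at most two. Put $K=\{q\le0\}$.

The set $\{q=0\}$ has volume zero, so Fatou's lemma gives $\liminf V(E_n)\ge V(K)$. For each $\epsilon>0$, the set $E_n$ eventually lies in the closed set $\{q\le\epsilon\}\cup\{|x|\ge1/\epsilon\}$, so $\limsup P_n(E_n)\le P(K)$. Therefore

$$J(K)\ge\limsup J_n(E_n)\ge\lim J_n(E_0)=J(E_0)>0,$$

and in particular $0<V(K)<\infty$.

If the quadratic part of $q$ were singular, $q$ would be affine along some direction, and $V(K)$ would be $0$ or $\infty$ by Fubini's theorem. Thus $K$ is an ellipsoid. Completing the square shows that the parameters of $E_n$ tend to those of $K$ along the subsequence. So $K\in\mathcal A$, and uniqueness gives $K=E_0$. □

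## 3 Rates of Convergence

From now on $E_0=E(0,\Lambda_0)$. A perturbation is a pair $\theta=(t,U)$ with $t\in\mathbb R^d$ and $U$ symmetric. For spheres, $U=sI$. Identify the linear space of perturbations with $\mathbb R^m$, and put

$$E(\theta)=E(t,\Lambda_0+U),\qquad\theta_n=(\mu_n,\Lambda_n-\Lambda_0).$$

Let $d\omega$ be surface measure on $\{|\omega|=1\}$, or counting measure if $d=1$. Define

$$h_\theta(\omega)=\omega'\Lambda_0^{-1}(t+U\omega),\qquad N(\theta)=\det\Lambda_0\int p(\Lambda_0\omega)\,|h_\theta(\omega)|\,d\omega.$$

The limit process $Z$ is the centered Gaussian process on $\mathbb R^m$ with continuous paths and covariance kernel

$$\Gamma(a,b)=\tfrac12[N(a)+N(b)-N(a-b)].\tag{2}$$

Its existence will come out of the proof. The first theorem is the main result.

**3.1. Theorem:** *Suppose*

*(i) $p(x)=g(x'\Sigma_0^{-1}x)$, where $\Sigma_0=\Lambda_0^2$ and $g(1)=\alpha$;*

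*(ii) $E(0,\Lambda_0)$ is the unique maximizer of $J$ over $\mathcal E$, and $E_n$ satisfies (1) with $\mathcal A=\mathcal E$;*

*(iii) $g$ is continuous, and is differentiable at $1$ with $g^{(1)}(1)<0$.*

*Then $n^{1/3}(\mu_n,\Lambda_n-\Lambda_0)$ converges in distribution to the almost surely unique maximizer of $Z+Q$, where*

$$Q(\theta)=g^{(1)}(1)\det\Lambda_0\int h_\theta(\omega)^2\,d\omega.\qquad\square\tag{3}$$

To compare with Nolan's Lemma 4.3, let $\Sigma_0=\operatorname{diag}(\sigma_i)$, let $v_d$ be the volume of the unit ball, and put $w_d=v_d/(d+2)$. The integrals of $\omega_i^2$, $\omega_i^4$ and $\omega_i^2\omega_j^2$ $(i\ne j)$ are $v_d$, $3w_d$ and $w_d$. So the integral in (3) equals

$$v_d\sum_i\frac{t_i^2}{\sigma_i}+3w_d\sum_i\frac{u_{ii}^2}{\sigma_i}+w_d\sum_{i<j}\Big(\frac1{\sqrt{\sigma_i}}+\frac1{\sqrt{\sigma_j}}\Big)^2u_{ij}^2+2w_d\sum_{i<j}\frac{u_{ii}u_{jj}}{\sqrt{\sigma_i\sigma_j}}.$$

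The first three sums give exactly the diagonal matrix $W$ of that lemma. The fourth comes from mixed derivatives that the report omits, and it must be included when $d\ge2$.

**3.2. Theorem:** *Suppose*

*(i) $p(x)=g(x'\Sigma^{-1}x)$, with $\Sigma=\operatorname{diag}(\sigma_i)$ positive definite and $g$ continuously differentiable;*

*(ii) $E(0,r_0I)$ is the unique maximizer of $J$ over $\mathcal S$, and $E(\mu_n,r_nI)$ satisfies (1) with $\mathcal A=\mathcal S$;*

*(iii) either $\Sigma=\sigma I$ and $g^{(1)}(r_0^2/\sigma)<0$, or $\Sigma$ is not a multiple of $I$ and $g$ is strictly decreasing.*

*Then $n^{1/3}(\mu_n,r_n-r_0)$ converges in distribution to the almost surely unique maximizer of $Z+Q$, where now*

$$Q(t,s)=\sum_ic_i(t_i^2+s^2),\qquad c_i=\frac{r_0^d}{\sigma_i}\int g^{(1)}(r_0^2\,\omega'\Sigma^{-1}\omega)\,\omega_i^2\,d\omega.\qquad\square$$

This covers Nolan's Lemmas 4.1 and 4.2. When $\Sigma=\sigma I$ the derivative condition is needed in both, since otherwise the drift vanishes. For $\Sigma=I$ the drift is $r_0^dg^{(1)}(r_0^2)v_d(|t|^2+d\,s^2)$, so the factor $d^2-2d$ in Lemma 4.1 should read $d^2+2d$.

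By (6) below and polarization, $\Gamma$ is the kernel that the report defines as a limit, namely

$$\lim_{\delta\downarrow0}\delta^{-1}P\big[(1_{E(\delta a)}-1_{E_0})(1_{E(\delta b)}-1_{E_0})\big].$$

For spheres, (2) takes the place of the closed form printed there for this limit.

## 4 Proofs of Theorems 3.1 and 3.2

Constants $c,C,L$ are positive and may depend on $p$, $\alpha$ and $E_0$, but not on $n$. The value of $C$ may change from line to line.

**Proof of Theorem 3.1:**

*Step 1. Drift and variance.* Use the coordinates $x=e^y\Lambda_0\omega$, in which $dx=\det\Lambda_0\,e^{yd}\,dy\,d\omega$. For $\theta$ in a small closed ball $\Theta$ about $0$, the origin is interior to $E(\theta)$. Then $E(\theta)=\{y\le\rho_\theta(\omega)\}$, where $\rho=\rho_\theta(\omega)$ solves

$$|(\Lambda_0+U)^{-1}(e^\rho\Lambda_0\omega-t)|^2=1.$$

This is a quadratic equation in $e^\rho$ with one positive and one negative root. So $\rho$ is smooth in $(\theta,\omega)$, and $\rho_0=0$. The left side equals $1+2\rho-2h_\theta(\omega)+O(|\theta|^2)$. Hence, uniformly in $\omega$ and for $\theta,\eta\in\Theta$,

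$$|\rho_\theta-\rho_\eta|\le C|\theta-\eta|,\qquad\rho_\theta=h_\theta+O(|\theta|^2).\tag{4}$$

Since $(g(e^{2y})-\alpha)e^{yd}=2g^{(1)}(1)y+o(y)$,

$$J(E(\theta))-J(E_0)=\det\Lambda_0\int\!\!\int_0^{\rho_\theta(\omega)}(g(e^{2y})-\alpha)e^{yd}\,dy\,d\omega=Q(\theta)+o(|\theta|^2).\tag{5}$$

The set $E(\theta)\triangle E(\eta)$ is the region between $\rho_\theta$ and $\rho_\eta$. So (4) and continuity of $p$ give

$$\delta^{-1}P\big(E(\delta a)\triangle E(\delta b)\big)\to N(a-b)\quad\text{as }\delta\downarrow0.\tag{6}$$

Suppose $h_\theta\equiv0$. Its odd part gives $t=0$. Its even part gives $\Lambda_0^{-1}U+U\Lambda_0^{-1}=0$, which forces $U=0$, as one sees by diagonalizing $\Lambda_0$. Since $p>0$ on $\partial E_0$, it follows that $N$ is a norm. It also follows that $Q$ is negative definite. Shrink $\Theta$ so that $J(E(\theta))-J(E_0)\le-c|\theta|^2$ on $\Theta$.

*Step 2. Averaging over dilations.* For $\theta\in\Theta$ define

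$$f_\theta=n\int_0^{1/n}1_{e^uE(\theta)}\,du=\min\Big\{1,\ \big(1-n(y-\rho_\theta(\omega))\big)^+\Big\}.$$

Then

$$1_{E(\theta)}\le f_\theta\le1_{e^{1/n}E(\theta)}.\tag{7}$$

Both sets in (7) belong to $\mathcal A$, and they differ by at most $C/n$ in volume and in probability. By (4) there is a constant $L$ such that

$$|f_\theta-f_\eta|\le\min(1,\,Ln|\theta-\eta|),\qquad P|f_\theta-f_\eta|\le L|\theta-\eta|.\tag{8}$$

The first bound is read from the explicit formula. The second holds because, for each $u$, the set $e^uE(\theta)\triangle e^uE(\eta)$ is the region between $\rho_\theta+u$ and $\rho_\eta+u$. For $\theta\notin\Theta$, let $f_\theta$ be the function attached to the nearest point of $\Theta$. This preserves (8).

Put $a_n=n^{1/3}\theta_n$ and

$$Z_n(a)=n^{2/3}(P_n-P)(f_{an^{-1/3}}-f_0),\qquad Q_n(a)=n^{2/3}\big[J(E(an^{-1/3}))-J(E_0)\big].$$

The process $Z_n$ is continuous on $\mathbb R^m$, with $Z_n(0)=0$. By (5), $Q_n\to Q$ uniformly on bounded sets.

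Almost surely $\theta_n\in\Theta$ for large $n$, by consistency. For $\theta\in\Theta$, (1) and (7) then give

$$\begin{aligned}P_nf_{\theta_n}-\alpha V(E_n)\ \ge\ J_n(E_n)&\ge J_n(e^{1/n}E(\theta))-o(n^{-2/3})\\&\ge P_nf_\theta-\alpha V(E(\theta))-o(n^{-2/3}).\end{aligned}$$

Also $Pf_\theta=P(E(\theta))+O(1/n)$ uniformly on $\Theta$. Thus, for each fixed $b$, almost surely

$$Z_n(a_n)+Q_n(a_n)\ge Z_n(b)+Q_n(b)-o(1).\tag{9}$$

*Step 3. The increment bound.* For $a\ne b$ put

$$v=Ln^{2/3}|a-b|,\qquad\xi=(f_{an^{-1/3}}-f_{bn^{-1/3}})/\sqrt v.$$

By (8), $|\xi|\le\min(1,v)/\sqrt v\le1$ and $P\xi^2\le1/n$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we get $Pe^{\pm\xi}\le\exp(\pm P\xi+1/n)$. By independence,

$$\mathbb E\exp\frac{|Z_n(a)-Z_n(b)|}{\sqrt{L|a-b|}}=\mathbb E\exp|n(P_n-P)\xi|\le2e.$$

In particular, for all $n$, $a$ and $b$,

$$\mathbb E|Z_n(a)-Z_n(b)|^{4m}\le C|a-b|^{2m}.\tag{10}$$

*Step 4. Rate and tightness.* This is Kolmogorov's dyadic argument with a weight. For $k\ge0$, let $\pi_k$ round each coordinate toward zero to a multiple of $2^{-k}$, and let $\pi_{-1}\equiv0$. Then $\pi_{k-1}\pi_k=\pi_{k-1}$ and $|\pi_ka|\le|a|$. For $k\ge0$ set

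$$R_k=\sup_{b\in2^{-k}\mathbb Z^m}\frac{|Z_n(b)-Z_n(\pi_{k-1}b)|}{1+|b|}.$$

We have $|b-\pi_{k-1}b|\le C2^{-k}(1+|b|)$. Bounding the supremum by a sum and using (10),

$$\mathbb ER_k^{4m}\le C2^{-2mk}\sum_{b\in2^{-k}\mathbb Z^m}(1+|b|)^{-2m}\le C2^{-mk}.$$

Telescoping along $\pi_ka,\pi_{k+1}a,\ldots$ and using continuity, we obtain

$$\mathbb E\sup_a\frac{|Z_n(a)-Z_n(\pi_ka)|}{1+|a|}\le\sum_{j>k}\mathbb ER_j\le C2^{-k/4},\qquad k\ge-1.\tag{11}$$

The case $k=-1$ says that $|Z_n(a)|\le G_n(1+|a|)$ for all $a$, with $\mathbb EG_n\le C$. Taking $b=0$ in (9) gives, almost surely for large $n$,

$$c|a_n|^2\le G_n(1+|a_n|)+1.$$

So the sequence $a_n$ is tight.

For $k\ge0$, the map $\pi_k$ is constant inside each dyadic cube of side $2^{-k}$, so (11) controls the oscillation of $Z_n$ on these cubes. Two points within $2^{-k}$ of each other lie in closed cubes that meet. On any bounded set, the modulus of continuity of $Z_n$ at $2^{-k}$ therefore has expectation $O(2^{-k/4})$, uniformly in $n$. By the Arzelà–Ascoli criterion, $Z_n$ is tight in the space of continuous functions on $\mathbb R^m$ under locally uniform convergence.

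*Step 5. The limit.* Each $Z_n(a)$ is a sum of $n$ independent centered terms bounded by $2n^{-1/3}$. By (7), (8) and (6),

$$\operatorname{var}(Z_n(a)-Z_n(b))=n^{1/3}\Big[P\big(E(an^{-1/3})\triangle E(bn^{-1/3})\big)+O(n^{-2/3})\Big]\to N(a-b).$$

Since $Z_n(0)=0$, the covariances tend to (2). By the Lindeberg theorem the finite-dimensional limits are Gaussian.

By Step 4 and Prokhorov's theorem, every subsequence has a further one along which $(Z_n,a_n)$ converges in distribution to a pair $(Z,A)$. Here $Z$ is a continuous centered Gaussian process with kernel (2). Put $Y=Z+Q$. The evaluation map $(z,a)\mapsto z(a)$ is continuous, and $Q_n(a_n)-Q(a_n)\to0$ in probability. So (9) gives $Y(A)\ge Y(b)$ almost surely, for each $b$. Letting $b$ run through the rational points shows that $A$ maximizes $Y$ almost surely.

If this maximizer is unique, the law of $A$ is determined by that of $Z$, and the whole sequence $a_n$ converges to it.

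*Step 6. Uniqueness.* Fix $b\ne0$ and put $\kappa=\Gamma(\cdot,b)$ and $\zeta=Z(b)/N(b)$. The Gaussian process $H=Y-\zeta\kappa$ is uncorrelated with $\zeta$, hence independent of it. Fix a path of $H$. If $a$ maximizes $H+z\kappa$ and $a^*$ maximizes $H+z^*\kappa$, adding the two inequalities gives

$$(z^*-z)\big(\kappa(a^*)-\kappa(a)\big)\ge0.$$

Call $z$ exceptional if $H+z\kappa$ has two maximizers with different values of $\kappa$. By the display, the open intervals between those values are disjoint for different $z$. So there are only countably many exceptional $z$, and the nondegenerate normal variable $\zeta$ avoids them almost surely. Hence $\Gamma(\cdot,b)$ is almost surely constant on the maximizers of $Y$. (The paths for which this fails form a countable union of closed sets, so Fubini's theorem applies.)

Apply this to every rational $b\neq0$ and use continuity of $\Gamma$. Almost surely, any two maximizers $a,a^*$ satisfy $\Gamma(a,\cdot)=\Gamma(a^*,\cdot)$. Then

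$$N(a-a^*)=\Gamma(a,a)-2\Gamma(a,a^*)+\Gamma(a^*,a^*)=0,$$

so $a=a^*$. □

**Proof of Theorem 3.2:** A dilated sphere is a sphere. Apart from continuity of $p$, the preceding proof used the form of the density for only two facts: the expansion (5) with $Q$ negative definite, and positivity of $p$ on $\partial E_0$. It suffices to check these.

Write $J(t,r)$ for $J(E(t,rI))$. Polar coordinates and the divergence theorem give

$$\frac{\partial J}{\partial r}=r^{d-1}\int\big(p(t+r\omega)-\alpha\big)\,d\omega,\qquad\frac{\partial J}{\partial t_i}=r^{d-1}\int p(t+r\omega)\,\omega_i\,d\omega.$$

These are continuously differentiable, and they vanish at the maximizer $(0,r_0)$. Differentiate once more at that point. The mixed derivatives vanish by symmetry in each $\omega_i$, while

$$\frac{\partial^2J}{\partial t_i^2}=2c_i,\qquad\frac{\partial^2J}{\partial r^2}=2\sum_ic_i.$$

Taylor's theorem gives $J(t,r_0+s)-J(0,r_0)=Q(t,s)+o(|t|^2+s^2)$.

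In the first case of (iii), clearly $c_i<0$, and $\partial J/\partial r=0$ gives $p=\alpha$ on $\partial E_0$. In the second case $g$ is nonnegative and strictly decreasing, hence positive. Also $r_0^2\,\omega'\Sigma^{-1}\omega$ ranges over a nondegenerate interval, on which the continuous function $g^{(1)}\le0$ cannot vanish identically. Again $c_i<0$. □
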